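# The Query Complexity of Dual Nash Containment in Random Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical game-theoretic analysis uses a noisy simulator to build a game that recalls all equilibria of the true game and has no badly spurious ones. Mishra, Cousins, and Greenwald test regret pruning for this task on random zero-sum games and report savings of about 40% for mixed equilibria. We ask how much any algorithm can save on such games. For a $k\times k$ game with Gaussian payoffs and noise, we prove that recovering all mixed $\varepsilon$-equilibria takes
$$\Theta\left(\frac{k\ln k+k^2\ln(1+\varepsilon\sqrt k)}{\varepsilon^2}\right)$$
queries, for every $\varepsilon\le1$. The saving over estimating every payoff reaches a factor of $k$, and over a wide middle range the cost is $k^{5/2}/\varepsilon$. Our algorithm is correct on every zero-sum game. Up to logarithms, it achieves the same rate on every game perturbed by constant-variance Gaussian noise. If only exact equilibria must be recalled, the answer changes to $k\ln k/\varepsilon^2+k^2/\varepsilon$, up to a factor $\ln(2/\varepsilon)$ in the second term.

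## Introduction

In a simulation-based game, payoffs are available only through noisy queries. A standard goal is *dual Nash containment*: the learned set of equilibria should contain the true ones (recall) and consist of approximate equilibria of the true game (precision). Estimating each payoff to within $\varepsilon$ achieves this (Tuyls et al. 2020). The progressive sampling algorithm PS-WE does so with roughly $k^2\ln k/\varepsilon^2$ queries on a $k\times k$ game with unit-variance noise (Cousins et al. 2022).

Mishra, Cousins, and Greenwald (2022), henceforth MCG, try to lower this cost by pruning profiles of high regret. They plot query complexity against target error on random zero-sum games. We determine the best curve that any algorithm can achieve in the Gaussian version of this experiment.

We first show that the lemma behind MCG's mixed guarantee is false, so the bound to beat is that of PS-WE. We replace it with a lemma that measures errors at mixed strategies, and derive two algorithms. PS-LOC returns an empirical game that preserves all approximate equilibria. PS-MIX recalls only exact equilibria and can be polynomially cheaper.

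We then prove lower bounds against all adaptive learners. On Gaussian games, PS-LOC is optimal even when it samples all profiles equally. Pruning profiles can therefore improve on it by at most a constant factor, while stopping at the right time saves up to a factor of $k$.

### Related Works

Areyan Viqueira et al. (2019, 2020) introduced progressive sampling for dual containment. The earlier paper remarks that estimating all equilibria essentially requires learning the whole game. These algorithms and MCG's are still used as baselines (Lanier, Farmer, and Vorobeychik 2026).

A *single* $\varepsilon$-equilibrium of a bounded zero-sum game can be found with $O(k\ln k/\varepsilon^2)$ queries (Fearnley and Savani 2013). Maiti, Jamieson, and Ratliff (2023) give instance-dependent bounds for that task under noise. Maiti et al. (2023) find all exact equilibria from noiseless queries.

Anagnostides and Sandholm (2024) show that the $\varepsilon$-equilibria of a $\sigma$-smoothed game lie within distance $\varepsilon\cdot\mathrm{poly}(k,1/\sigma)$ of its equilibrium. We determine their Gaussian width, which yields sharp exponents. Cosson and Massoulié (2026) and Zhou (2026) study the values and exact equilibria of random games. Lemma 2 is a crude estimate of the kind they obtain from Gordon's inequality.

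Our width upper bound adapts an argument of Ding, Eldan, and Zhai (2013, Lemma 2.3). Our width lower bound uses exchangeability of constraints, as in Gärtner and Welzl (2001). Choosing sample sizes from localized widths follows Koltchinskii (2006) and Katz-Samuels et al. (2020).

## Learning Framework

Throughout, $\varepsilon\in(0,1]$ and $k$ exceeds an absolute constant. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### Basic Game Theory

In the game $A\in\mathbb R^{k\times k}$, the row player picks $x$ from the simplex $\Delta$ to maximize $x^\top Ay$, and the column player picks $y\in\Delta$ to minimize it. The value is $v(A)$.

**Definition 1 (Regret).** Let
$$\mathrm{Reg}(x,y;A)=\max\Big\{\max_i(Ay)_i-x^\top Ay,\ \ x^\top Ay-\min_j(A^\top x)_j\Big\}.$$
The set of mixed profiles with regret at most $\gamma$ is $E_\gamma(A)$.

The *exploitabilities* of row and column strategies are $r_A(x)=v(A)-\min_j(A^\top x)_j$ and $r_A(y)=\max_i(Ay)_i-v(A)$. Let $X_t$ and $Y_t$ be the sets on which they are at most $t$. Then
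$$\mathrm{Reg}(x,y;A)\le r_A(x)+r_A(y)\le2\,\mathrm{Reg}(x,y;A).\tag{1}$$

### Formal Model of Simulation-Based Games

A query at $(i,j)$ returns $A_{ij}+\xi$ with independent noise $\xi$. Noise is *admissible* if $\mathbb E\phi(\xi)\le\mathbb E\phi(N(0,1))$ for all convex $\phi$. This covers standard Gaussian noise and, after rescaling, all bounded centered noise.

**Definition 2 (Random Games).** A *Gaussian game* has independent $N(0,1)$ entries. A *$\sigma$-smoothed game*, for $0<\sigma\le1$, is an arbitrary fixed matrix plus $\sigma$ times a Gaussian game.

**Definition 3 (Dual Containment).** Fix $K\ge1$. A set $\hat E\subseteq E_{K\varepsilon}(A)$ achieves *approximate recall* if it contains $E_\varepsilon(A)$, and *exact recall* if it contains $E_0(A)$.

**Definition 4 (Faithful Game).** A game $B$ is *$\varepsilon$-faithful* to $A$ if, for all $\gamma\ge0$,
$$E_\gamma(A)\subseteq E_{(\varepsilon+3\gamma)/2}(B)\quad\text{and}\quad E_\gamma(B)\subseteq E_{(\varepsilon+3\gamma)/2}(A).$$

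A faithful game satisfies $E_\varepsilon(A)\subseteq E_{2\varepsilon}(B)\subseteq E_{4\varepsilon}(A)$. It also satisfies every inclusion that MCG state for their algorithm PS-REG-M.

### Tail Bounds

Let $g$ and $G$ denote a standard Gaussian vector and matrix. The *Gaussian width* of a set $T$ is $w(T)=\mathbb E\,h_T(g)$, where $h_T(g)=\sup_{u\in T}\langle g,u\rangle$. We use the following standard facts (Gordon 1988; Vershynin 2018).

**(G1) Concentration.** If $F$ is $\Lambda$-Lipschitz in $g$, then $\mathrm{Var}\,F\le\Lambda^2$ and $\mathbb Ee^{s(F-\mathbb EF)}\le e^{s^2\Lambda^2/2}$. Hence $\mathbb P(F\le b)\ge1/3$ implies $\mathbb EF\le b+2\Lambda$. The expected maximum of $m$ such functions exceeds their largest mean by at most $\Lambda\sqrt{2\ln m}$.

**(G2) Comparison.** A 1-Lipschitz map does not increase width. Also $\mathrm{diam}\,T\le Cw(T)$, and $T$ contains an $r$-net of size at most $\exp(Cw(T)^2/r^2)$.

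**(G3) Gordon's and Chevet's inequalities.** For compact sets $S,T$ of unit vectors, $\mathbb E\min_{u\in T}\max_{z\in S}z^\top Gu\ge w(S)-w(T)$. For sets of vectors of norm at most $\rho$, $\mathbb E\sup_{S\times T}|z^\top Gu|\le C\rho\,(w(S)+w(T)+\rho)$.

## Regret Pruning for Mixed Equilibria

All proofs are in the Appendix.

### Old Regret Pruning

The mixed guarantee of PS-REG-M rests on MCG's Lemma 3, which implies the following.

**Claim 1.** If $|u_p(s)-\hat u_p(s)|\le\max\{\varepsilon,\mathrm{Reg}_p(s;\hat u)/2\}$ for every player $p$ and pure profile $s$, then $E_0(u)\subseteq E_{4\varepsilon}(\hat u)$ and $E_0(\hat u)\subseteq E_{2\varepsilon}(u)$.

**Counterexample 1.** Take matching pennies with payoffs $\pm1$, where the row player wants to match, and let $\varepsilon=0.01$. Estimate the row player's payoff at $(1,2)$ as $-3/2$, and all other payoffs exactly. The error is $1/2$ and the empirical regret there is $5/2$, so the hypothesis holds. Yet the true equilibrium has empirical regret $1/8$, and the empirical equilibrium $((\frac12,\frac12),(\frac59,\frac49))$ has true regret $1/9$. Both inclusions fail.

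The difficulty is that an action can have high regret against a pure strategy and none against a mixture containing it.

### New Sampling and Pruning Variations

Errors may still grow with regret, provided that both are measured at mixed strategies. Define the *local norm*
$$\|Z\|_{A,t}=\max\left\{\sup_{y\in\Delta}\frac{\|Zy\|_\infty}{t+r_A(y)},\ \sup_{x\in\Delta}\frac{\|Z^\top x\|_\infty}{t+r_A(x)}\right\}.$$

**Lemma 1.** If $\|B-A\|_{A,t}\le1/16$, then $B$ is $t$-faithful to $A$, and $\frac78(t+r_A)\le t+r_B\le\frac98(t+r_A)$ for both players.

By the second conclusion, an estimate at one scale determines the norm needed at the next.

**Algorithm 1 (PS-LOC).** Let $L=\lfloor\log_2(1/\varepsilon)\rfloor$, $t_\ell=2^\ell\varepsilon$ and $\delta_\ell=2^{-\ell-1}\delta$. For $\ell=L,\dots,0$:

1. If $\ell=L$, set $\nu_\ell(Z)=\max_{ij}|Z_{ij}|/t_L$ and $b_{ij}=1$.
2. If $\ell<L$, set $\nu_\ell(Z)=3\|Z\|_{\hat A_{\ell+1},t_{\ell+1}}$ and $b_{ij}=\lceil1+k\bar x_i+k\bar y_j\rceil$, where $(\bar x,\bar y)$ is an equilibrium of $\hat A_{\ell+1}$.
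3. Let $W_\ell=\mathbb E\,\nu_\ell(\Xi)$, where the $\Xi_{ij}\sim N(0,1/b_{ij})$ are independent. Set $n_\ell=\lceil256\,W_\ell^2(1+\sqrt{\pi\ln(1/\delta_\ell)})^2\rceil$.
4. Place $n_\ell b_{ij}$ fresh queries at each $(i,j)$. Let $\hat A_\ell$ be the matrix of their means.

Return $\hat A_0$.

Step 3 uses no queries. The norm can be evaluated by $4k$ linear programs, and any constant-factor overestimate of $W_\ell$ suffices.

**Theorem 1.** For every game $A$ and all admissible noise, PS-LOC returns an $\varepsilon$-faithful game with probability at least $1-\delta$.

Our second algorithm is designed for Gaussian games and uses the following property.

**Lemma 2.** There is a constant $C_0\ge1$ such that, with probability at least $1-Ce^{-ck}$, a Gaussian game is *spread*. This means that $\|A\|_{\rm op}\le3\sqrt k$, that $|v(A)|\le C_0/\sqrt k$, and that every strategy $z$ of either player has $\|z\|_2\le C_0(k^{-1/2}+r_A(z))$.

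The algorithm prunes mixed strategies. Each round keeps those that do well against the opponent's set from the previous round.

**Algorithm 2 (PS-MIX).** Fix a small constant $c_1$ and then a large constant $C_1$.

1. Query every profile $n=\lceil C_1(\frac{\ln k}{k\varepsilon^2}+\frac{\ln(2/\varepsilon)}{\varepsilon})\rceil$ times. Let $M$ be $\frac n{n+1}$ times the matrix of means. Put $\lambda=(n+1)^{-1/2}$ and $L=\lfloor\log_2(c_1/\lambda)\rfloor$.
2. Let $\rho=C_0/\sqrt k$ and $D=\{z\in\Delta:\|z\|_2\le\rho\}$. Let $V(\cdot)$ be the value of a game restricted to $D\times D$. Put $\mu_\ell=2^{-\ell}/\sqrt k$ and
$$a(\mu)=\mathbb E_g\big[V(M+\mu g\mathbf 1^\top)-V(M-\mu\mathbf 1g^\top)\big].$$
3. Start from $S_0=T_0=D$. For $\ell=0,\dots,L$, with $w_\ell=\max\{w(S_\ell),w(T_\ell)\}$, set
$$\begin{aligned}\tau_\ell&=a(\mu_\ell)+a(\mu_{\ell+1})+\mu_{\ell+1}(w_\ell+4\rho),\\ S_{\ell+1}&=\{x\in D:\ x^\top My\ge V(M)-\tau_\ell\ \text{ for all }y\in T_\ell\},\\ T_{\ell+1}&=\{y\in D:\ x^\top My\le V(M)+\tau_\ell\ \text{ for all }x\in S_\ell\}.\end{aligned}$$

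Return $\hat E=(S_{L+1}\times T_{L+1})\cap E_\varepsilon(M)$.

**Theorem 2.** On a Gaussian game with standard Gaussian noise, PS-MIX places $O(k\ln k/\varepsilon^2+k^2\ln(2/\varepsilon)/\varepsilon)$ queries. With probability at least $0.9$ over the game and the noise, $E_0(A)\subseteq\hat E\subseteq E_{2\varepsilon}(A)$.

### Efficiency Bounds and Optimality

The cost of approximate recall is governed by the width of the near-optimal strategies. The next two lemmas also hold for $X_t$, by symmetry.

**Lemma 3.** In a $\sigma$-smoothed game, $\mathbb E\,w(Y_t)\le C(t\sqrt{k\ln k}/\sigma)^{1/2}$. In a Gaussian game, $\mathbb E[w(Y_t)\mathbb 1_{\rm spread}]\le C\sqrt{\ln(1+t\sqrt k)}$.

An adaptive learner can learn a few columns very accurately, so the matching lower bound must survive their removal. Let $P_J$ be the projection onto the coordinates in $J$.

**Lemma 4.** There is a constant $\alpha>0$ with the following property. For each $t\in[k^{-3/2}\ln k,1]$, with probability at least $0.9$, a Gaussian game is spread and
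$$w(P_JY_t)\ge c\sqrt{\ln(1+t\sqrt k)}\quad\text{for all }J\text{ with }|J|\ge(1-\alpha)k.$$

Define
$$\psi(t)=\frac{\ln k}k+\ln(1+t\sqrt k).$$

**Theorem 3.** Under admissible noise, with probability at least $0.9-\delta$, PS-LOC places at most

1. $C\ln(2/\delta)\,k^2\psi(\varepsilon)/\varepsilon^2$ queries on a Gaussian game, even if all $b_{ij}$ are set to 1;
2. $C\ln(2/\delta)\Big(\dfrac{k\ln k}{\varepsilon^2}+\dfrac{k^{5/2}\ln^{3/2}k}{\sigma\varepsilon}\Big)$ queries on a $\sigma$-smoothed game.

**Theorem 4.** For each $K\ge1$ there are $c_K,k_K,\varepsilon_K>0$ such that the following holds for $k\ge k_K$. Suppose that an adaptive randomized learner places at most $Q$ queries on a Gaussian game with standard Gaussian noise, and outputs a set $\hat E$.

1. If it achieves approximate recall with probability at least $1/2$, then $Q\ge c_Kk^2\psi(\varepsilon)/\varepsilon^2$.
2. If it achieves exact recall with probability at least $1/2$ and $\varepsilon\le\varepsilon_K$, then $Q\ge c_K(k\ln k/\varepsilon^2+k^2/\varepsilon)$.

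## Query Complexity vs. Target Error

Theorems 1–4 give the following optimal rates on Gaussian games, for any fixed $K\ge4$ and with logarithms omitted. PS-WE costs $k^2/\varepsilon^2$ in every row.

| Target error | Approximate recall | Exact recall |
|---|---|---|
| $k^{-1/2}\le\varepsilon\le\varepsilon_K$ | $k^2/\varepsilon^2$ | $k^2/\varepsilon$ |
| $k^{-1}\le\varepsilon\le k^{-1/2}$ | $k^{5/2}/\varepsilon$ | $k^2/\varepsilon$ |
| $k^{-3/2}\le\varepsilon\le k^{-1}$ | $k^{5/2}/\varepsilon$ | $k/\varepsilon^2$ |
| $\varepsilon\le k^{-3/2}$ | $k/\varepsilon^2$ | $k/\varepsilon^2$ |

Estimating every payoff gives both kinds of recall at once, which hides a gap of $\sqrt k$ between their costs. In the last row, all approximate equilibria are learned at the standard rate for finding one.

## Conclusion

On Gaussian zero-sum games, we have determined the query complexity of dual containment up to constants for approximate recall, and up to one logarithm for exact recall. That logarithm remains open. PS-MIX also returns a set and has only an average-case guarantee. We do not know whether its rate can be achieved by an algorithm that returns a $k\times k$ game and is correct on every input.

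## References

- Anagnostides, I., and Sandholm, T. 2024. Convergence of log(1/ε) for gradient-based algorithms in zero-sum games without the condition number. arXiv:2410.21636.
- Areyan Viqueira, E., Cousins, C., Upfal, E., and Greenwald, A. 2019. Learning equilibria of simulation-based games. arXiv:1905.13379.
- Areyan Viqueira, E., Cousins, C., and Greenwald, A. 2020. Improved algorithms for learning equilibria in simulation-based games. AAMAS.
- Cosson, R., and Massoulié, L. 2026. The value of random zero-sum games. arXiv:2601.07759.
- Cousins, C., Mishra, B., Areyan Viqueira, E., and Greenwald, A. 2022. Computational and data requirements for learning generic properties of simulation-based games. arXiv:2208.06400.
- Ding, J., Eldan, R., and Zhai, A. 2013. On multiple peaks and moderate deviations for supremum of Gaussian field. arXiv:1311.5592.
- Fearnley, J., and Savani, R. 2013. Finding approximate Nash equilibria of bimatrix games via payoff queries. arXiv:1310.7419.
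- Gärtner, B., and Welzl, E. 2001. A simple sampling lemma. *Discrete & Computational Geometry*.
- Gordon, Y. 1988. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*.
- Katz-Samuels, J., Jain, L., Karnin, Z., and Jamieson, K. 2020. An empirical process approach to the union bound. NeurIPS.
- Koltchinskii, V. 2006. Local Rademacher complexities and oracle inequalities in risk minimization. *Annals of Statistics*.
- Lanier, M., Farmer, D., and Vorobeychik, Y. 2026. Efficient Nash equilibrium computation for cybersecurity games. arXiv:2609.19399.
- Maiti, A., Boczar, R., Jamieson, K., and Ratliff, L. 2023. Query-efficient algorithm to find all Nash equilibria in a two-player zero-sum matrix game. arXiv:2310.16236.
- Maiti, A., Jamieson, K., and Ratliff, L. 2023. Instance-dependent sample complexity bounds for zero-sum matrix games. arXiv:2303.10565.
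- Mishra, B., Cousins, C., and Greenwald, A. 2022. Regret pruning for learning equilibria in simulation-based games. arXiv:2211.16670.
- Tuyls, K., et al. 2020. Bounds and dynamics for empirical game theoretic analysis. *Autonomous Agents and Multi-Agent Systems*.
- Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.
- Zhou, H. 2026. Equilibrium fluctuations and exact ties in random matrix games. arXiv:2611.38719.

## Appendix

### Notation

Unmarked vector norms are Euclidean. We write $(x^*,y^*)$ for an equilibrium of $A$, and $A_I$ for the rows of $A$ indexed by $I$. Put $\beta=1/(4C_0^2)$. We will choose $\alpha\le\beta/2$. We use three elementary facts.

If $z\in\Delta$ and $\|z\|\le C_0/\sqrt k$, then Cauchy–Schwarz gives
$$\textstyle\sum_{i\in I}z_i\le\frac12\sqrt{|I|/(\beta k)}.\tag{2}$$

If every $u\in T\subseteq\mathbb R^n_{\ge0}$ has $\|u\|_1\le p$ and $\|u\|\le q$, then $\langle g,u\rangle\le bp+q\|(g-b\mathbf 1)_+\|$ for $b\ge0$. Hence
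$$w(T)\le bp+q\sqrt n\,e^{-b^2/4}.\tag{3}$$

For $0<t\le1$, concavity gives
$$\ln(1+t\sqrt k)\ge\tfrac t2\ln k\quad\text{and}\quad\psi(2^\ell t)\le2^\ell\psi(t).\tag{4}$$

### Nash Containment Lemma

**Proof of Lemma 1.** Let $Z=B-A$. The row player's regret changes by at most $2\|Zy\|_\infty\le(t+r_A(y))/8$, and similarly for the column player. By (1),
$$|\mathrm{Reg}(x,y;B)-\mathrm{Reg}(x,y;A)|\le t/8+\mathrm{Reg}(x,y;A)/4.$$
So each regret is at most $t/6$ plus $4/3$ times the other, which gives faithfulness. Playing $x^*$ or $y^*$ in $B$ shows that $|v(B)-v(A)|\le t/16$. Thus $|r_B-r_A|\le(t+r_A)/16+t/16\le(t+r_A)/8$. ∎

### Width Lemmas

Lemma 2 follows from the square case of an accessory lemma.

**Lemma 5.** Let $A$ be an $m\times n$ Gaussian game. Put $N=\max(m,n)$, $s=\min(m,n)$ and $\kappa=N/s$. With probability at least $1-Ce^{-cs}$, we have $\|A\|_{\rm op}\le3\sqrt N$ and $|v(A)|\le C\kappa^{3/2}/\sqrt N$, and all strategies satisfy
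$$\|y\|\le C\max\{\kappa/\sqrt N,\ \max_i(Ay)_i\},\qquad\|x\|\le C\max\{\kappa/\sqrt N,\ -\min_j(A^\top x)_j\}.$$

*Proof.* We may assume that $s$ is large. The operator norm bound is standard. Let $S$ be the set of nonnegative unit vectors in $\mathbb R^m$, so $w(S)\ge\sqrt m/2$. Let $T$ be the set of nonnegative unit vectors in $\mathbb R^n$ with $\|u\|_1\le\sqrt N/(144\kappa)$. By (3) with $b=2\sqrt{\ln(144\kappa)}$, we have $w(T)\le3\sqrt{N/(144\kappa)}=\sqrt s/4$.

By (G3) and (G1), with probability at least $1-e^{-cm}$, every $u\in T$ has $\max_{z\in S}z^\top Au\ge\sqrt m/8$, and hence $\max_i(Au)_i\ge1/8$. If $\|y\|\ge144\kappa/\sqrt N$, then $y/\|y\|\in T$, so $\|y\|\le8\max_i(Ay)_i$. For $x$, apply the same argument to $-A^\top$.

If $v(A)\ge0$, then $\|x^*\|\le C\kappa/\sqrt N$, so $v(A)\le x^{*\top}A\mathbf 1/n\le3C\kappa/\sqrt s$. The case $v(A)\le0$ is symmetric. ∎

**Lemma 6.** Let $A$ be $\sigma$-smoothed, and let $V(A)=\min_{y\in D}\max_{x\in D'}x^\top Ay$ for fixed compact sets $D,D'\subseteq\Delta$. For $\mu>0$ and $g$ independent of $A$,
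$$\mathbb E[V(A)-V(A-\mu\mathbf 1g^\top)]\le\mu^2\sqrt k\,w(D)/(2\sigma).$$

*Proof.* Separate the column means of the perturbation. This gives $A=A^0-\zeta\mathbf 1h^\top$, where $\zeta=\sigma/\sqrt k$ and $h$ is standard Gaussian and independent of $A^0$. Then $A-\mu\mathbf 1g^\top$ has the same law as $A-d\,\mathbf 1h^\top$, where $d=\sqrt{\zeta^2+\mu^2}-\zeta\le\mu^2/(2\zeta)$. Finally, $V(A-d\,\mathbf 1h^\top)\ge V(A)-d\max_{y\in D}\langle h,y\rangle$. ∎

**Proof of Lemma 3.** Take $D'=\Delta$ and let $Y^D=\{y\in D:\max_i(Ay)_i\le V(A)+t\}$. This set contains $Y_t\cap D$. Playing the best point of $Y^D$ gives
$$V(A-\mu\mathbf 1g^\top)\le V(A)+t-\mu h_{Y^D}(g).$$
Applying Lemma 6 and optimizing $\mu$,
$$\mathbb E\,w(Y^D)\le\big(2t\sqrt k\,w(D)/\sigma\big)^{1/2}.\tag{5}$$
The first claim is the case $D=\Delta$.

For the second, let $\theta=t\sqrt k$ and $D=\{y\in\Delta:\|y\|\le C_0(1+\theta)/\sqrt k\}$. In a spread game, $Y_t\subseteq D$. By (3), $w(D)\le C_0+2\sqrt{\ln(1+\theta)}$. Use this directly if $\theta\ge1$, and use (5) otherwise. ∎

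**Lemma 7.** Append $m\le k$ independent Gaussian rows to a Gaussian game, and let $v_m$ be the new value. Then $v_m\ge v_0$ and $\mathbb E[v_m-v_0]\le Cmk^{-3/2}$.

*Proof.* Adding a row cannot lower the value. Let $H$ be the last row. Let $y$ be the optimal column strategy before $H$ is added, and $x$ the optimal row strategy afterwards, breaking ties by least norm. Playing $x$ against $y$ gives
$$v_m-v_{m-1}\le x_{k+m}\,(\langle H,y\rangle-v_{m-1}).$$
By exchangeability of the rows and Lemma 5, $\mathbb Ex_{k+m}^2=\mathbb E\|x\|^2/(k+m)\le C/k^2$. By independence and Lemma 5,
$$\mathbb E(\langle H,y\rangle-v_{m-1})^2=\mathbb E\|y\|^2+\mathbb Ev_{m-1}^2\le C/k.$$
The exceptional events contribute exponentially little, since strategies have norm at most 1 and values are bounded by the largest absolute entry. Apply Cauchy–Schwarz and sum over the added rows. ∎

**Proof of Lemma 4.** Let $\theta=t\sqrt k$ and $v=v(A)$. We work on the event that $A$ is spread.

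*Step 1: if $\theta\le1$, then $w(Y_t)\ge c\sqrt\theta$.* Append $m=\lfloor c\theta k\rfloor$ rows $H_i$. Since $\theta k\ge\ln k$, the number $m$ grows with $k$. By Lemma 7 and Markov's inequality, $v_m\le v+t$ with probability at least $0.99$. An optimal column strategy $y'$ of the enlarged game then lies in $Y_t$ and has $\langle H_i,y'\rangle\le(C_0+1)/\sqrt k$ for all $i$.

Write $H_i=\xi_i\mathbf 1/\sqrt k+H_i^0$, where $H_i^0\perp\mathbf 1$ is independent of $\xi_i\sim N(0,1)$. With probability at least $0.99$, the set $I=\{i:\xi_i\ge C_0+2\}$ has at least $cm$ elements. For $i\in I$ we have $\langle H_i^0,y'\rangle\le-1/\sqrt k$. So $g^0=-|I|^{-1/2}\sum_{i\in I}H_i^0$ satisfies $h_{Y_t}(g^0)\ge\sqrt{|I|/k}$.

Given $A$ and the $\xi_i$, the vector $g^0$ is standard Gaussian on $\mathbf 1^\perp$. Since $Y_t\subseteq\Delta$, the conditional mean of $h_{Y_t}(g^0)$ is $w(Y_t)$. Its standard deviation is at most $2C_0/\sqrt k$. Outside a further event of probability $0.01$, therefore,
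$$w(Y_t)\ge\sqrt{cm/k}-20C_0/\sqrt k\ge c\sqrt\theta.$$

*Step 2: removing coordinates.* We claim that, for a constant $\eta>0$ and with probability $1-o(1)$,
$$\|A_Iu\|\ge\eta\sqrt k\,\|u\|\quad\text{whenever }|I|\ge\beta k\text{ and }|\mathrm{supp}\,u|\le\beta k/2.$$
For fixed $I$ and unit $u$, $\mathbb P(\|A_Iu\|\le4\eta\sqrt k)\le(C\eta)^{\beta k}$. A union bound over $I$, supports and $\eta$-nets gives failure probability at most $4^k(3/\eta)^{\beta k/2}(C\eta)^{\beta k}$, which is $o(1)$ for small $\eta$. The bound $\|A\|_{\rm op}\le3\sqrt k$ extends the claim from the nets to all $u$.

Let $z=y-y'$ with $y,y'\in Y_t$. The vector $(v+t)\mathbf 1-Ay$ is nonnegative and has $x^*$-average at most $t$, and likewise for $y'$. Thus $\sum_ix_i^*|(Az)_i|\le2t$. By Markov's inequality and (2), the set $I=\{i:|(Az)_i|\le4t\}$ has at least $\beta k$ elements. For every $J$ as in the lemma,
$$\eta\sqrt k\,\|P_{J^c}z\|\le\|A_IP_{J^c}z\|\le4t\sqrt k+3\sqrt k\,\|P_Jz\|.$$
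Hence $\|z\|\le C(\|P_Jz\|+t)$.

Choose a maximal set $\mathcal N\subseteq Y_t$ whose projections under $P_J$ are $t$-separated. Differences within $\mathcal N$ satisfy $\|z\|\le2C\|P_Jz\|$, and each point of $Y_t$ is within $2Ct$ of $\mathcal N$. By (G2),
$$w(Y_t)\le2C\,w(P_JY_t)+2C\theta.$$
Together with Step 1, this proves the lemma for $\theta$ up to a small constant $\theta_0$. Since $Y_t$ grows with $t$, the lemma follows for $\theta$ up to any fixed constant.

*Step 3: large $\theta$.* Let $s=\lceil k/\sqrt\theta\rceil\ge k^{3/4}$. Call a set of $s$ columns *good* if it supports a point of $Y_t$. By Lemma 5, the subgame on a fixed set has value at most $C\theta^{3/4}/\sqrt k\le v+t$, except with probability $Ce^{-cs}$. So with probability at least $0.99$, the fraction of bad sets is at most $100Ce^{-cs}$.

Each $J$ contains at least a $(1-2\alpha)^s$ fraction of all $s$-sets. Choose $\alpha$ so that $1-2\alpha\ge e^{-c/2}$. Then all but an $o(1)$ fraction of the $s$-subsets of $J$ are good.

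The $s$ largest coordinates of $g$ in $J$ form a uniformly random $s$-subset of $J$. They all exceed $b=\frac12\sqrt{\ln\theta}$ with probability $1-o(1)$, because the expected number of coordinates in $J$ above $b$ is at least $|J|\theta^{-1/4}\ge2s$. Thus $h_{P_JY_t}(g)\ge b$ with probability at least $1/3$. By (G1), $w(P_JY_t)\ge b-2$. ∎

### Algorithm Correctness Proofs

**Proof of Theorem 1.** Say that round $\ell$ *succeeds* if $\|\hat A_\ell-A\|_{A,t_\ell}\le1/16$. If round $\ell+1$ succeeds, Lemma 1 gives
$$\|\cdot\|_{A,t_\ell}\le\nu_\ell\le4\|\cdot\|_{A,t_\ell},\qquad\bar x\in X_{t_\ell},\quad\bar y\in Y_{t_\ell}.\tag{6}$$
The first inequality also holds for $\ell=L$.

Condition on the earlier rounds. A norm of a standard Gaussian vector with mean $W$ has Lipschitz constant at most $\sqrt{\pi/2}\,W$. For $s>0$, the function $e^{s\nu_\ell}$ is convex, so we may replace the noise variables by Gaussians one at a time. By (G1),
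$$\mathbb E\exp\big(s\sqrt{n_\ell}\,\nu_\ell(\hat A_\ell-A)\big)\le\exp(sW_\ell+\pi s^2W_\ell^2/4).$$
Chernoff's bound gives $\nu_\ell(\hat A_\ell-A)\le1/16$ except with probability $\delta_\ell$. So all rounds succeed with probability at least $1-\delta$, and Lemma 1 applies to $\hat A_0$. This argument holds for any positive integer weights $b_{ij}$. ∎

**Proof of Theorem 2.** We have $A=M+\lambda G$ with $G$ independent of $M$. The entries of $M$ are independent centered Gaussians of variance $n/(n+1)\ge1/2$. In Step 1, optimality refers to games restricted to $D\times D$. Fix a saddle point $(\hat x,\hat y)$ of the restricted game $M$. It lies in every $S_\ell\times T_\ell$.

*Step 1: the widths shrink.* Put
$$V^+_\mu(g)=V(M+\mu g\mathbf 1^\top)-V(M),\qquad V^-_\mu(g)=V(M)-V(M-\mu\mathbf 1g^\top).$$
These functions are $\mu\rho$-Lipschitz. They are at least $\mu\langle g,\hat x\rangle$ and $\mu\langle g,\hat y\rangle$ respectively, so their means are nonnegative, and these means sum to $a(\mu)$. Since $w(D)\le C_0$, Lemma 6 applied to $M$ and $-M^\top$ gives $\mathbb E\,a(\mu)\le C\mu^2\sqrt k$.

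Let $\mu=\mu_{\ell+1}$. If $y$ is optimal in $M+\mu g\mathbf 1^\top$, then every $x\in S_\ell$ satisfies
$$x^\top My-V(M)\le V^+_\mu(g)+\mu h_{S_\ell}(-g).$$
The right side has mean at most $a(\mu)+\mu w_\ell$ and standard deviation at most $2\mu\rho$. So $y\in T_{\ell+1}$ with probability at least $3/4$. Symmetrically, for each $\ell$, with probability at least $3/4$ the set $S_\ell$ contains an optimal row strategy of $M-\mu_\ell\mathbf 1g^\top$. For $\ell=0$ this is trivial.

Playing that strategy against $T_{\ell+1}$ gives $\mu_\ell h_{T_{\ell+1}}(g)-V^-_{\mu_\ell}(g)\le\tau_\ell$. By (G1) and symmetry between the players,
$$\mu_\ell w_{\ell+1}\le\tau_\ell+a(\mu_\ell)+4\mu_\ell\rho\le4\tau_\ell.\tag{7}$$
The first inequality yields $\mathbb Ew_{\ell+1}\le\frac12\mathbb Ew_\ell+C2^{-\ell}+6\rho$. Therefore
$$\mathbb Ew_{L+1}\le C(L+1)2^{-L}+12\rho\le C\lambda\ln(1/\lambda)+12\rho.\tag{8}$$

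*Step 2: true equilibria survive.* Let $\omega$ be the supremum of $|x^\top Gy|$ over $(S_L\times T_{L+1})\cup(S_{L+1}\times T_L)$. By (7) and the definition of $\tau_L$, we have $w_L+w_{L+1}+\rho\le6\tau_L/\mu_L$. So (G3) gives $\mathbb E[\omega\mid M]\le C2^L\tau_L$. For small $c_1$, it follows that $4\lambda\omega<\tau_L$ with probability at least $0.99$.

Assume this and that $A$ is spread, so every equilibrium $(x^*,y^*)$ lies in $D\times D$. Define
$$q\tau_L=\Big(\max_{x\in S_L}x^\top My^*-V(M)\Big)+\Big(V(M)-\min_{y\in T_L}x^{*\top}My\Big).$$
Both brackets are nonnegative. Let $x,y$ attain them. Since $x^\top Ay^*\le x^{*\top}Ay$,
$$q\tau_L\le\lambda(|x^\top Gy^*|+|x^{*\top}Gy|).$$
If $q>1$, convexity puts $\hat y+(y^*-\hat y)/q$ in $T_{L+1}$, so $|x^\top Gy^*|\le2q\omega$. The other term has the same bound. This gives $\tau_L\le4\lambda\omega$, a contradiction. Hence $q\le1$ and $(x^*,y^*)\in S_{L+1}\times T_{L+1}$.

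*Step 3: precision.* Let $\omega'$ be the supremum of $\|Gy\|_\infty$ and $\|G^\top x\|_\infty$ over $S_{L+1}\times T_{L+1}$. On that set, regrets in $A$ and $M$ differ by at most $2\lambda\omega'$. By (G1) and (8),
$$\mathbb E[2\lambda\omega']\le C\big(\lambda^2\ln(1/\lambda)+\lambda\sqrt{\ln k/k}\big)\le\varepsilon/100$$
for large $C_1$. So the regrets differ by at most $\varepsilon$ with probability at least $0.99$. Together with Step 2, this gives both inclusions. ∎

### Efficiency Bounds

**Proof of Theorem 3.** If $r_A(y)>t$, then $y^*+t(y-y^*)/r_A(y)\in Y_t$, and similarly for $x$. Hence
$$\|Z\|_{A,t}\le\frac2t\max\Big\{\sup_{y\in Y_t}\|Zy\|_\infty,\ \sup_{x\in X_t}\|Z^\top x\|_\infty\Big\}.$$

Suppose that all rounds succeed. Fix $\ell<L$ and put $t=t_\ell$ and $\bar w_t=\max\{w(X_t),w(Y_t)\}$. For $Z=\Xi$, the maximum above is over $4k$ Gaussian suprema, each with mean at most $\bar w_t$ by (G2). Their Lipschitz constants are at most $s_t$, the larger of $\sup_{i,\,y\in Y_t}(\sum_jy_j^2/b_{ij})^{1/2}$ and its analogue for $X_t$. By (6) and (G1),
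$$W_\ell\le CU_t/t,\qquad\text{where }U_t=\bar w_t+s_t\sqrt{\ln k}.$$
Also $W_L^2\le C\ln k$ and $\sum_{ij}b_{ij}\le4k^2$. The number of queries is therefore at most
$$Ck^2\ln(2/\delta)\Big[(L+1)\ln k+\Big(\sum_{\ell<L}\sqrt{\ell+1}\;U_{t_\ell}/t_\ell\Big)^2\Big].\tag{9}$$
Since $L+1\le1/\varepsilon$, the first term is within both claimed bounds, using (4).

In a spread game, $s_t\le C_0(k^{-1/2}+t)$ for any weights $b_{ij}\ge1$. By Lemma 3 and (4), the expectation of $U_{t_\ell}$ on the event that $A$ is spread and all rounds succeed is at most $C2^{\ell/2}\sqrt{\psi(\varepsilon)}$. So the sum in (9) has expectation at most $C\sqrt{\psi(\varepsilon)}/\varepsilon$ on this event. Markov's inequality gives part 1.

For part 2, write $y=\bar y+(y-\bar y)$ and use $b_{ij}\ge\max\{1,k\bar y_j\}$. With (6) and (G2), this gives $s_t\le k^{-1/2}+C\bar w_t$. Thus $U_t\le\sqrt{\ln k/k}+C\bar w_t\sqrt{\ln k}$. Apply Lemma 3 and Markov's inequality as before. ∎

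### Lower Bounds

Let $n=\max\{1,\lceil Q/k^2\rceil\}$ and $\lambda=n^{-1/2}$. After the learner stops, reveal $n$ more samples of every entry, and let $n_{ij}$ be the total counts. The likelihood factorizes even under adaptive sampling. So, given the full history, the entries of $A$ are independent Gaussians with some means $M_{ij}$ and standard deviations $\Sigma_{ij}=(1+n_{ij})^{-1/2}\le\lambda$.

Call a row or column *light* if $1+n_{ij}$ sums to at most $3nk/\alpha$ along it, and *heavy* otherwise. At most $\alpha k$ rows and $\alpha k$ columns are heavy. In a light row or column, all but at most $\beta k$ entries have $\Sigma_{ij}\ge c_2\lambda$, where $c_2=\sqrt{\alpha\beta/3}$. Let $J$ be the set of light columns.

**Lemma 8.** Fix a history. Let $Y\subseteq\Delta$ be compact and convex, with all norms at most $\rho$. Let $\hat x\in\Delta$ and $\hat y\in Y$ have norm at most $C_0/\sqrt k$. Suppose that, with posterior probability at least $1/3$,
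$$\max_i(Ay)_i-\hat x^\top Ay'\le\gamma\quad\text{for all }y,y'\in Y.$$
Then (a) $c\lambda\,w(P_JY)\le\gamma+4\lambda\rho$, and (b) $c\lambda\sqrt{\ln k/k}\le\gamma$.

*Proof.* (a) Let $\pi_j=\sum_i\hat x_i\Sigma_{ij}$. By (2), $\pi_j\ge c_2\lambda/2$ for $j\in J$. Let $y(g)$ maximize $\sum_j\pi_jg_jy_j$ over $Y$, and let $\bar y=\mathbb E\,y(g)\in Y$.

The function $F_i=\max_{y\in Y}(Ay)_i-\hat x^\top A\bar y$ is $2\lambda\rho$-Lipschitz in the standardized entries. By (G1), $\mathbb EF_i\le\gamma+4\lambda\rho$. Row $i$ has the law of $(M_{ij}+\Sigma_{ij}g_j)_j$, and using $y(g)$ in each row gives
$$\sum_i\hat x_i\,\mathbb EF_i\ge\mathbb E\sum_j\pi_jg_jy_j(g)=w(\mathrm{diag}(\pi)Y)\ge\tfrac12c_2\lambda\,w(P_JY).$$
The last step is (G2).

(b) Let $U=A\hat y$ and $F=\max_iU_i-\hat x^\top U$. By (G1), $\mathbb EF\le d:=\gamma+4C_0\lambda/\sqrt k$. The numbers $m_i=\mathbb E[U_i-\hat x^\top U]$ are at most $d$ and have $\hat x$-average zero. By Markov's inequality and (2), at least $\beta k$ rows have $m_i\ge-d$. At least $\beta k/2$ of these rows are light.

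For a light row, (2) shows that $U_i$ has standard deviation at least $k^{-1/2}\sum_j\Sigma_{ij}\hat y_j\ge c_2\lambda/(2\sqrt k)$. The $U_i$ are independent, so $\mathbb EF\ge-d+c\lambda\sqrt{\ln k/k}$. Thus $c\lambda\sqrt{\ln k/k}\le2d$, which gives (b) for large $k$. ∎

**Proof of Theorem 4, part 1.** First suppose that $\ln(1+\varepsilon\sqrt k)\ge\ln k/k$, so Lemma 4 applies with $t=\varepsilon$. With probability at least $0.4$, the learner succeeds and the conclusion of that lemma holds. Fix a history under which this event has posterior probability at least $1/3$, and let $\Omega$ be the corresponding set of games.

Pick $A^0\in\Omega$, with equilibrium $(\hat x,\hat y)$, and let $Y$ be its set $Y_\varepsilon$. For every $A\in\Omega$,
$$\{\hat x\}\times Y\subseteq E_\varepsilon(A^0)\subseteq\hat E\subseteq E_{K\varepsilon}(A).$$
By (1), Lemma 8 applies with $\gamma=2K\varepsilon$ and $\rho=C_0(k^{-1/2}+\varepsilon)$. By our assumption and (4), $\rho^2\le C\ln(1+\varepsilon\sqrt k)/\ln k$. So $\rho=o(w(P_JY))$, and part (a) gives $n\ge c\psi(\varepsilon)/(K\varepsilon)^2$.

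If $\ln(1+\varepsilon\sqrt k)<\ln k/k$, define $\Omega$ using only success and spreadness. Part (b) then gives the same bound on $n$. Finally, $\psi(\varepsilon)/\varepsilon^2\ge\frac12\ln k$ by (4), so the rounding in the definition of $n$ is negligible for $k\ge k_K$. ∎

**Proof of Theorem 4, part 2.** Fix a history under which the set $\Omega$ of spread games on which $\hat E$ achieves exact recall has posterior probability at least $1/3$. Let $Y$ be the closed convex hull of all their optimal column strategies. Let $(\hat x,\hat y)$ be an equilibrium of one of them.

An equilibrium of any game in $\Omega$ is a $K\varepsilon$-equilibrium of all of them. By (1) and convexity, Lemma 8 applies with $\gamma=4K\varepsilon$ and $\rho=C_0/\sqrt k$. Part (b) gives
$$n\ge c\ln k/(kK^2\varepsilon^2).\tag{10}$$

We claim that $w(P_JY)\ge\eta\lambda$ for a small constant $\eta>0$. Otherwise, by (G2), there is a set $\mathcal N\subseteq Y$ of size at most $e^k$ whose projection is a $(C\eta\lambda/\sqrt k)$-net of $P_JY$.

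Take $A\in\Omega$. By (2), the support of $x^*$ has at least $4\beta k$ elements, so it contains a set $I$ of at least $3\beta k$ light rows. Complementary slackness gives $A_Iy^*=v(A)\mathbf 1$. Since $\|A\|_{\rm op}\le3\sqrt k$, there is $u\in\mathcal N$ such that $A_IP_Ju$ lies within $C\eta\lambda$ of the span of $\mathbf 1$ and the heavy columns of $A_I$. That span has dimension at most $\beta k$.

Now fix $I$ and $u$, and condition on the heavy columns. The coordinates of $A_IP_Ju$ are independent Gaussians. By (2), $u$ has mass at least $1/4$ outside any $2\beta k$ coordinates, so their standard deviations are at least $c_2\lambda/(4\sqrt k)$.

Project onto the orthogonal complement of the span, which has dimension $d\ge2\beta k$. The projection has density at most $(C\sqrt k/\lambda)^d$, and a ball of radius $C\eta\lambda$ has volume at most $(C\eta\lambda/\sqrt d)^d$. So the event has probability at most $(C\eta)^{2\beta k}$. A union bound over $I$ and $u$ gives
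$$\mathbb P(\Omega)\le2^ke^k(C\eta)^{2\beta k}<1/3$$
for small $\eta$. This contradiction proves the claim.

Lemma 8(a) now gives $c\lambda^2\le4K\varepsilon+4C_0\lambda/\sqrt k$, so $\lambda^2\le C(K\varepsilon+1/k)$. If $\varepsilon\ge1/k$, this yields $n\ge c/(K\varepsilon)$. If $\varepsilon<1/k$, then (10) already yields $n\ge c/(K^2\varepsilon)$. Combining these with (10), and taking $\varepsilon_K$ small enough to absorb the rounding of $n$, completes the proof. ∎
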